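# Branching Simulation of Risk Premiums under Dirichlet Input Uncertainty: One Budget for All Large Data Sizes and Exponentially Rare Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input uncertainty turns the mean response of a simulation into a random variable. Its risk premiums are the amounts by which its posterior Value-at-Risk (VaR) and Conditional Value-at-Risk (CVaR) exceed its posterior mean. Nested simulation needs ever more replications to estimate them as the data size $n$ grows or the tail probability shrinks. We show that both costs can be avoided. We consider independent Dirichlet process posteriors with $n$ large, and a simulator that can be run on chosen input values. The response is bounded and either has a finite horizon or forgets distant inputs exponentially fast, and its mean has posterior variance of order $1/n$. From $B$ replications arranged in small random trees, we estimate both premiums with relative error $O(B^{-1/2})+e^{-cn}$. The bound is uniform in $n$ and holds simultaneously at all tail probabilities between $e^{-cn}$ and $1/4$. The rate $B^{-1/2}$ is optimal. So is the exponential scale of the range: at tail probability $2^{-n}$, $n/3$ replications can be necessary. The method rests on an exact tree formula for the posterior cumulants of the mean response.

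## 1. Introduction and Motivation

The input models of a stochastic simulation are fitted to finitely many observations. In a Bayesian treatment the input model $\theta$ has a posterior distribution, and so does the mean response $H(\theta)$. Zhu, Liu and Zhou [2015] proposed reporting the VaR and CVaR of that distribution. They estimated both by nested simulation, proved consistency and asymptotic normality, and chose the inner and outer sample sizes to shorten the confidence intervals (CIs). They closed by pointing to the inefficiency of nested estimators for rare events and to the need for better budget allocation.

The posterior mean of $H(\theta)$ is an ordinary expectation and is easy to simulate. What a risk measure adds is its excess over this mean, which we call the *risk premium*. For example, a platform may predict that 4% of its orders will go unfilled. The premium is the margin it should add because its arrival rates come from limited data.

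Two things make the premium expensive to estimate. With $n$ observations it has order $n^{-1/2}$, while one replication has noise of order one. Moreover, at risk level $\alpha$ only a fraction $1-\alpha$ of the scenarios reach the tail. For nearly normal $H(\theta)$ and relative error $\epsilon$, the formulas of Gordy and Juneja [2010] and Zhu et al. [2015] call for about $n/\epsilon$ replications per scenario and, up to logarithms, $\epsilon^{-2}/(1-\alpha)$ scenarios. Better data and greater caution both raise the cost.

In this paper we reduce the total to $O(\epsilon^{-2})$ replications, independently of $n$ and $\alpha$, whenever $\epsilon$ and $1-\alpha$ are at least $e^{-cn}$. We work with Dirichlet process posteriors and a simulator that accepts chosen inputs. We assume that $n$ is large, that the response is bounded with a finite horizon or exponential forgetting, and that the input variance is nondegenerate. The response need not be smooth or monotone. Our contributions are as follows.

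1. We express every posterior cumulant of a finite-horizon mean response exactly as a sum over trees of replications that share input values (Theorem 3.2). A branching process with at most two replications per tree on average samples these sums.

2. We estimate the VaR and CVaR premiums with relative error $O(B^{-1/2})+e^{-cn}$ from an expected budget of $B$ replications, simultaneously for $3/4\le\alpha\le1-e^{-cn}$ (Theorem 3.3). This covers bounded steady-state responses of some queues whose posterior gives positive probability to instability.

3. We prove that the rate in $B$ and the exponential scale of the range of levels are optimal (Theorem 4.2). For finite horizons, tail probabilities $e^{-o(n)}$ and budgets up to $e^{cn}$, we also obtain an asymptotically exact simultaneous band for VaR and CVaR that is as narrow as the ordinary CI for the mean (Theorem 4.1).

The closest earlier work is that of Lam and Qian [2022]. They show that the variance bootstrap needs a budget of larger order than $n$, and that subsampling estimates the input *variance* with a budget independent of $n$. The delta method of Cheng and Holland [1997] also targets the variance. Passing from a variance to a premium requires a normal approximation. The skewness it ignores generally causes a relative error of order $\sqrt{\log(1/(1-\alpha))/n}$, whatever the budget. We estimate the actual posterior premiums up to an exponentially small remainder.

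Other work improves nested simulation for a fixed outer distribution. Building on the sequential allocation of Broadie et al. [2011], Giles and Haji-Ali [2019] reach absolute error $\epsilon$ at cost $O(\epsilon^{-2}\log^2\epsilon)$ for loss probabilities and $O(\epsilon^{-2})$ for CVaR. Wang et al. [2027] prove a matching lower bound for loss probabilities of binomial mixtures. Zhang et al. [2022] recycle replications through likelihood ratios, and Xu and Wang [2026] use preintegration. These results do not give budgets uniform in data size or risk level. Xie et al. [2021] study nonparametric Bayesian input models with two-layer simulation.

Several of our tools have precedents. Two-node trees resemble pick-freeze estimators (see Goda [2017]), and the randomized horizon follows Glynn and Rhee [2014]. Our recursion is modeled on the Kirkwood–Salsburg equations [Ruelle 1969]. Tree bounds on cumulants appear in Féray et al. [2016], and truncated expansions of log partition functions in Barvinok [2016]. The inversion uses the saddlepoint method of Daniels [1954], which Davison and Hinkley [1988] applied to resampling of explicitly computable statistics.

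Section 2 defines the estimators and Section 3 analyzes them. Section 4 treats budget allocation and lower bounds. Section 5 gives examples, and Section 6 concludes. The proofs are in the appendix.

## 2. Risk Premiums of Mean Response under Input Uncertainty

### 2.1 Formulation

An input model is a tuple $\theta=(P_1,\dots,P_d)$ of distributions on Borel sets $\mathcal X_i\subset\mathbb R$. Under the posterior, the $P_i$ are independent Dirichlet processes $\mathrm{DP}(a_i)$. The finite measure $a_i$ is the prior measure plus a unit mass at each observation. A zero prior measure gives the Bayesian bootstrap [Rubin 1981]. Writing $|\cdot|$ for total mass, put
$$
n_i=|a_i|,\qquad n=\min_i n_i,\qquad \widehat P_i=a_i/n_i,\qquad \widehat\theta=(\widehat P_1,\dots,\widehat P_d).
$$

The simulator reads independent variates $X_t\sim P_{i(t)}$, $t=1,2,\dots$, where the *type* $i(t)$ of each position is fixed. It may also use internal randomness $\xi$ whose law does not depend on $\theta$. The response with horizon $k$ is $h_k(X_1,\dots,X_k;\xi)\in[0,1]$, with $h_0=0$. Let
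$$
\Delta_k=h_k-h_{k-1},\qquad H_k(\theta)=\mathbb E_\theta\Delta_k .
$$
The mean response $H(\theta)$ is any measurable $[0,1]$-valued function that equals $\sum_kH_k(\theta)=\lim_k\mathbb E_\theta h_k$ whenever the limit exists. A response $h$ with *finite horizon* $T$ is the case $h_k=h\,\mathbf 1\{k\ge T\}$. One *replication* evaluates $\Delta_k$ at a length and input values of our choice, with a fresh $\xi$.

With probabilities and expectations taken under the posterior, define
$$
\mu=\mathbb EH,\qquad v_\alpha=\inf\{t:\mathbb P(H\le t)\ge\alpha\},\qquad c_\alpha=\frac1{1-\alpha}\int_\alpha^1v_u\,du .
$$
The VaR and CVaR premiums are $\pi^v_\alpha=v_\alpha-\mu$ and $\pi^c_\alpha=c_\alpha-\mu$.

An *urn* is a tuple $a'=(a'_1,\dots,a'_d)$ of finite measures. To draw a value of type $i$, sample $x\sim a'_i/|a'_i|$ and add a unit mass at $x$ to $a'_i$. We call the new urn $a'+x$. We use two standard facts [Ferguson 1973; Blackwell and MacQueen 1973].

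* **(D1)** If $\theta$ has Dirichlet parameters $a'$, variates generated from $\theta$ are marginally successive draws from the urn $a'$. Given these variates, the Dirichlet parameters of $\theta$ are the updated urn.
* **(D2)** If $P'\sim\mathrm{DP}(b')$, $P''\sim\mathrm{DP}(b'')$ and $S\sim\mathrm{Beta}(|b'|,|b''|)$ are independent, then $SP'+(1-S)P''\sim\mathrm{DP}(b'+b'')$.

### 2.2 Branching Simulation of VaR and CVaR Premiums

The procedure takes as input the constant $L\ge3$ of Assumption 3.1 below. Put $\varrho=1/(12L)$ and $R=6L^3/\varrho^3$. Appendix B fixes four further parameters in terms of $L$ and $n$: a cutoff $D$ proportional to $n$, small constants $r$ and $x_0$, and an exponentially small probability $p_0$.

First, generate the *shape* $\tau$ of a rooted tree by the following independent choices.

1. Each node $\nu$ has positions $1,\dots,k_\nu$, where $\mathbb P(k_\nu=k)=\varrho(1-\varrho)^{k-1}$.
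2. Each non-root node has a uniform *slot* $t_\nu\in\{1,\dots,k_\nu\}$ and a uniform sign $\varepsilon_\nu=\pm1$. The slot is *planted* if the sign is $+1$. All other positions, including those of the root, are *drawn*.
3. Each drawn position has an ordered list of $m\ge0$ children with probability $(1-\varrho/3)(\varrho/3)^m$.

A node has at most $1/2$ child on average. A tree therefore has at most two nodes on average, and its total length $K=\sum_\nu k_\nu$ has mean at most $24L$. Let $q(\tau)$ be the probability of the shape. Call $\tau$ *admissible* if each slot has the same type as the position to which its node is attached.

Second, fill an admissible shape with values. The root starts with the urn $a=(a_1,\dots,a_d)$. Each node fills its drawn positions from left to right by drawing from its own urn. Suppose a child $\nu$ is attached to a position of type $i$ that received the value $x$. The child starts with a private copy of its parent's urn as it stood just after $x$ was added. Its planted position, if any, receives $x$. Let $n_\nu$ be the type-$i$ mass of the parent's urn just before $x$ was drawn. This number is determined by the shape and is at least $n$.

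Third, run one replication at each node, call its output $\Delta^\nu$, and set
$$
W=\prod_\nu\Delta^\nu\prod_{\nu\ne\mathrm{root}}\frac{\varepsilon_\nu n}{n_\nu}.
$$
Let $\mathcal T_j$ be the set of admissible shapes with $j$ nodes and $K\le D$. Other shapes need not be simulated. From $N$ independent trees $(\tau_l,W_l)$ we estimate
$$
b_j=\frac1j\sum_{\tau\in\mathcal T_j}\mathbb E[W\mid\tau]
\qquad\text{by}\qquad
\widehat b_j=\frac1{jN}\sum_{l=1}^N\mathbf 1\{\tau_l\in\mathcal T_j\}\frac{W_l}{q(\tau_l)} .
$$
Clip $\widehat b_2$ to $[1/(4L),R^2]$ and, for $j\ge3$, clip $\widehat b_j$ to $[-R^j,R^j]$. Put $\widehat\Psi(\zeta)=\sum_{j=2}^D\widehat b_j\zeta^j$.

Finally, for a real polynomial $\Psi$ define
$$
Q_\Psi(x)=\frac12+\frac1\pi\int_0^r\operatorname{Im}e^{n(\Psi(\mathrm iy)-\mathrm ixy)}\,\frac{dy}y .
$$
Let $x_\Psi(p)$ be the solution of $Q_\Psi(x)=p$ in $[0,x_0]$. Lemma B.6 shows that it exists and is unique wherever we use it. With $p=1-\alpha$, the estimators are
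$$
\widehat\pi^v_\alpha=x_{\widehat\Psi}(p),\qquad
\widehat\pi^c_\alpha=\frac1p\int_{p_0}^p x_{\widehat\Psi}(u)\,du .
$$
The same replications serve every level. Their inputs are chosen before any output is seen.

## 3. Analysis of the Branching Estimators

Let $\mathcal B$ be the set of input models in which each $P_i$ is within Kolmogorov distance $1/L$ of $\widehat P_i$.

**Assumption 3.1.** For a known constant $L\ge\max\{3,d\}$, the following hold.

* (i) $\mathbb E_\theta|\Delta_k|\le Le^{-k/L}$ for all $k$ and all $\theta\in\mathcal B$.
* (ii) If any $m$ positions are frozen at arbitrary values of their types, and the others are generated from $\widehat\theta$, then $\mathbb E|\Delta_k|\le L^{m+1}e^{-k/L}$ for all $k$.
* (iii) $\operatorname{Var}H(\theta)\ge1/(Ln)$.

Conditions (i) and (ii) say that distant inputs are forgotten near the fitted model. They hold for *every* $[0,1]$-valued response with finite horizon $T\le L$. Condition (iii) says that input uncertainty has its usual order.

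### 3.1 Posterior Cumulants

The first result is an identity and does not need Assumption 3.1.

**Theorem 3.2 (Tree Formula).** *For any integer $D\ge1$ and real $w$, the $j$th posterior cumulant of $\sum_{k\le D}w^kH_k(\theta)$ equals*
$$
\frac{(j-1)!}{n^{j-1}}\sum_\tau w^{K(\tau)}\,\mathbb E[W\mid\tau],
$$
*where $\tau$ ranges over admissible shapes with $j$ nodes, each of length at most $D$.*

*Proof.* See Appendix A. ∎

For example, let $H=\int h\,dP$ with one input and $\int h\,d\widehat P=0$. Only two shapes with two nodes contribute, one for each sign. They give
$$
\frac1n\Big(1-\frac1{n+1}\Big)\int h^2d\widehat P=\frac1{n+1}\int h^2d\widehat P,
$$
the familiar variance of a Dirichlet mean.

The small factor $n^{1-j}$ appears explicitly in the formula, so it does not have to be recovered by cancellation among noisy outputs. This is why the budget need not grow with $n$.

### 3.2 Uniform Relative Accuracy

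Write $\ell_\alpha=\sqrt{\log(1/(1-\alpha))/n}$. The following is our main result.

**Theorem 3.3 (Accuracy Uniform in Data Size and Risk Level).** *There is an absolute constant $A$ such that the following holds with $C=L^A$ and $c=L^{-A}$. Suppose Assumption 3.1 holds and $n\ge C$. Let $\mathcal A=[3/4,\,1-e^{-cn}]$. Then*
$$
c\,\ell_\alpha\le\pi^v_\alpha\le\pi^c_\alpha\le C\ell_\alpha\qquad(\alpha\in\mathcal A),
$$
*and for every number $N\ge1$ of trees,*
$$
\left(\mathbb E\sup_{\alpha\in\mathcal A}\max\left\{\Big|\frac{\widehat\pi^v_\alpha}{\pi^v_\alpha}-1\Big|,\ \Big|\frac{\widehat\pi^c_\alpha}{\pi^c_\alpha}-1\Big|\right\}^2\right)^{1/2}\le\frac C{\sqrt N}+e^{-cn}.
$$
*On average the procedure uses at most $2N$ replications and $24LN$ input values.*

*Proof.* See Appendix B. ∎

The intuition is as follows. The cumulant generating function of $H-\mu$ at $n\zeta$ is essentially $n\sum_{j\ge2}b_j\zeta^j$, and the trees estimate this series with error $O(N^{-1/2})$ on a fixed disc. The quantile at level $\alpha$ is governed by a saddlepoint of order $\ell_\alpha$. That point stays inside the disc until $1-\alpha$ becomes exponentially small, so no rare scenario has to be sampled.

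**Remark 3.4.** The bound is simultaneous in $\alpha$. It therefore also holds for any weighted average of the premiums over $\mathcal A$, and for any supremum of such averages.

**Remark 3.5.** We do not claim consistency as $N\to\infty$ with $n$ fixed. The term $e^{-cn}$ matters only when $N$ exceeds $e^{2cn}$. The exponent $A$ has not been optimized, and the resulting constants are conservative.

## 4. Budget Allocation

To estimate $v_\alpha$ and $c_\alpha$ themselves, a budget $B$ must be divided between the mean and the premiums. Theorem 3.3 shows that the premiums need only a vanishing share.

Suppose the horizon is finite and the highest level of interest is $\alpha_n\ge3/4$. Simulate $N=\lceil\ell_{\alpha_n}B\rceil$ trees. Also simulate $B-2N$ independent responses, each with its inputs drawn from a fresh copy of the urn $a$. Let $\bar h$ and $\widehat\sigma^2$ be the sample mean and variance of these responses, and set
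$$
\widehat v_\alpha=\bar h+\widehat\pi^v_\alpha,\qquad \widehat c_\alpha=\bar h+\widehat\pi^c_\alpha .
$$
The expected number of replications is at most $B$.

**Theorem 4.1 (Simultaneous Confidence Band).** *Consider a sequence of models with horizon at most $L$ that satisfy Assumption 3.1 with the same $L$. Let $n,B\to\infty$ with $B\le e^{cn}$ and $\log(1/(1-\alpha_n))=o(n)$. For $0<\beta<1$, with $z_{1-\beta/2}$ the standard normal quantile,*
$$
\mathbb P\left(\max\{|\widehat v_\alpha-v_\alpha|,\,|\widehat c_\alpha-c_\alpha|\}\le\frac{z_{1-\beta/2}\,\widehat\sigma}{\sqrt B}\ \text{ for all }\alpha\in[3/4,\alpha_n]\right)\to1-\beta .
$$

*Proof.* See Appendix C. ∎

Asymptotically, this is the width obtained by spending the whole budget on the usual CI for $\mu$. The band needs no density estimate or bias correction, and it does not widen in the tail.

We next show that Theorem 3.3 cannot be improved in its two main respects. The lower bounds allow any procedure that chooses its inputs adaptively and stops at a random time.

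**Theorem 4.2 (Lower Bounds).** *Let $L\ge512$ and let $n\ge16$ be even. Consider the models with data size $n$ that satisfy Assumption 3.1. The following hold for each of the two premiums, even with one input and horizon one.*

* *(a) At any level $\alpha\in[3/4,1)$, a procedure that uses at most $B\ge1$ replications on average in every model has relative root mean squared error at least $1/(12\sqrt B)$ in some model.*
* *(b) Let $0<1-\alpha\le2^{-n}$. A procedure that has relative error at most $1/2$ with probability at least $2/3$ in every model uses at least $n/3$ replications on average in some model.*

*Proof.* See Appendix D. ∎

For a fixed relative accuracy, the cost thus changes from bounded to at least linear in $n$ as $\log(1/(1-\alpha))$ passes from a small multiple of $n$ to a larger one. In the second regime the tail can be driven by one observation that takes a large posterior weight, and the procedure has to find it.

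## 5. Examples

### 5.1 Single-Server Queue

Let service and interarrival times take values in $[0,1]$, each with a Dirichlet process posterior. Suppose the fitted mean interarrival time exceeds the fitted mean service time by at least $2\eta>0$. Read the two types alternately, and let $Z_l$ be the sum of the first $l$ differences between service and interarrival times. For a measurable $\phi$ with values in $[0,1]$ and $k\ge1$, put
$$
h_k=\phi\Big(\max_{0\le l\le k/2}Z_l\Big).
$$
For stable $\theta$, the mean response is the expectation of $\phi$ at the stationary waiting time [Loynes 1962].

Take $L\ge\max\{8,4/\eta^2\}$. On $\mathcal B$ each mean moves by at most $1/L$, so the drift is at most $-\eta$. For $k\ge2$, $\Delta_k\ne0$ requires $k=2l$ and $Z_l>0$. With $m$ frozen positions, Hoeffding's lemma gives
$$
\mathbb E|\Delta_k|\le\mathbb Ee^{\eta Z_l}\le e^{2m}e^{-\eta^2k/4}. \tag{5.1}
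$$
Hence (i) and (ii) hold, and Theorem 3.3 applies whenever (iii) does. The posterior may give positive probability to unstable queues.

### 5.2 Sharing Economy Model

In the market model of Zhu et al. [2015], sellers wait for buyers, and a buyer who finds no seller is lost. The effective Poisson rates of buyers and sellers have independent Gamma posteriors with a common shape $n/2$. The ratio of the seller rate to the buyer rate is therefore
$$
\kappa(1-S)/S,\qquad S\sim\mathrm{Beta}(n/2,n/2),
$$
where $\kappa$ is the fitted ratio at the given price. Suppose $0<\kappa<1$.

Treat $S$ as a Dirichlet process on the two points "buyer" and "seller". A buyer moves a walk $Z$ down by one. A seller moves it up by one with probability $\kappa$, decided by $\xi$. With $h_k=\mathbf 1\{\max_{l\le k}Z_l\le0\}$ for $k\ge1$, the mean response is the long-run fraction of lost buyers,
$$
H=\big(1-\kappa(1-S)/S\big)^+ .
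$$
The fitted drift is $-(1-\kappa)/2$, so the argument for (5.1) gives (i) and (ii). By the delta method, $n\operatorname{Var}H\to4\kappa^2$. Assumption 3.1 thus holds for large $n$, with $L$ depending only on $\kappa$. The constant grows as $\kappa\uparrow1$, and the critical case is not covered.

## 6. Conclusion

Under Dirichlet posteriors, Assumption 3.1 and a large data size, the VaR and CVaR premiums of the mean response can be estimated at the optimal Monte Carlo rate in relative error, up to an exponentially small remainder. The budget depends neither on the data size nor on the tail probability, down to $e^{-cn}$. At tail probability $2^{-n}$, a cost linear in $n$ can be unavoidable.

These results are theoretical, and we have not tested the procedure numerically. The best dependence on the horizon, the exact location of the transition in the risk level, and critically loaded systems are left for future work.

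## Appendix

## A. Proof of Theorem 3.2

Write $\mathbb E_a$ for expectation over $\theta$ with Dirichlet parameters $a$, now an arbitrary urn. Let $F$ be a polynomial in the $H_k$, and let $x$ have type $i$. Let $\theta_u$ be $\theta$ with $P_i$ replaced by $(1-u)P_i+u\delta_x$, and put $\nabla_xF(\theta)=\frac d{du}F(\theta_u)|_{u=0}$.

The function $g(u)=F(\theta_u)$ satisfies $\nabla_xF(\theta_u)=(1-u)g'(u)$. For $U\sim\mathrm{Beta}(1,|a_i|)$,
$$
\mathbb Eg(U)-g(0)=\int_0^1g'(u)(1-u)^{|a_i|}du=\frac1{|a_i|}\mathbb E[(1-U)g'(U)].
$$
Averaging over $\theta$ and using (D2) gives
$$
\mathbb E_{a+x}F-\mathbb E_aF=\frac1{|a_i|}\mathbb E_{a+x}\nabla_xF . \tag{A.1}
$$
Let $H_k^{t,x}(\theta)$ be the mean of $\Delta_k$ with position $t$ frozen at $x$. Then
$$
\nabla_xH_k=\sum_{t\le k:\ i(t)=i}\big(H_k^{t,x}-H_k\big). \tag{A.2}
$$

Put $\mathbf H_w=\sum_{k\le D}w^kH_k$. As formal power series in $z$, define
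$$
M_a=\mathbb E_ae^{z\mathbf H_w},\qquad \langle F\rangle_a=\frac{\mathbb E_a[Fe^{z\mathbf H_w}]}{M_a},\qquad\rho_a(x)=\frac{M_{a+x}}{M_a}.
$$
Applying (A.1) to each power of $\mathbf H_w$ gives
$$
M_{a+x}-M_a=\frac z{|a_i|}M_{a+x}\langle\nabla_x\mathbf H_w\rangle_{a+x}.
$$
Hence
$$
\rho_a(x)=\sum_{m\ge0}\Big(\frac z{|a_i|}\langle\nabla_x\mathbf H_w\rangle_{a+x}\Big)^m . \tag{A.3}
$$
Next let $\phi$ be a bounded function of the variates in a finite set $I$ of positions. By (D1) and telescoping,
$$
\langle\mathbb E_\theta\phi\rangle_a=\mathbb E\Big[\phi(X_I)\prod_{t\in I}\rho_{a^t}(X_t)\Big], \tag{A.4}
$$
where $X_I$ is drawn from the urn $a$, and $a^t$ is the urn just before $X_t$ is drawn.

Start from $\partial_z\log M_a=\sum_{k\le D}w^k\langle H_k\rangle_a$ and substitute (A.4), (A.3) and (A.2) repeatedly. Each identity corresponds to one part of the construction in Section 2.2:

* (A.4) fills the drawn positions of a node.
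* (A.3) attaches to each such position an ordered list of conditionally independent children. Each child starts from the updated urn and carries the factor $z/n_\nu$.
* (A.2) gives each child a slot of the right type. The slot is either planted with sign $+1$ or drawn with sign $-1$.

Every child contributes a factor $z$, so each coefficient is determined after finitely many substitutions. We obtain
$$
\partial_z\log M_a=\sum_{j\ge1}(z/n)^{j-1}\sum_{\tau\text{ with }j\text{ nodes}}w^{K(\tau)}\mathbb E[W\mid\tau].
$$
The coefficient of $z^{j-1}$ on the left is the $j$th cumulant divided by $(j-1)!$. ∎

## B. Proof of Theorem 3.3

In this appendix $c$ and $C$ denote constants of the form $L^{-A}$ and $L^{A}$, where the absolute exponent $A$ may change from line to line. We assume $n\ge C$ throughout. A factor $Cn^A$ in front of $e^{-cn}$ can then be absorbed by decreasing $c$. The constants $\delta_0,\dots,\delta_3,r_0,r,x_0$ chosen below depend only on $L$ and are all at least $c$.

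We first bound the trees and identify the moment generating function. We then control high frequencies, invert, and show that the inversion is stable.

**Lemma B.1.** *Let $\theta'$ be a random input model with mean $\widehat\theta$, whose components are fixed mixtures of independent Dirichlet processes of mass at least $n'$. If $\phi$ is a function of $k$ variates with $|\phi|\le1$, and $0<\eta<1$, then*
$$
\mathbb P\big(|\mathbb E_{\theta'}\phi-\mathbb E_{\widehat\theta}\phi|>\eta\big)\le5e^{-\eta^3n'/(108k^2)}.
$$
*Moreover, $\mathbb P(\theta'\notin\mathcal B)\le Ce^{-cn'}$.*

*Proof.* Let $m=\lfloor\eta n'/(6k^2)\rfloor$. The bound is trivial if $m=0$. Otherwise generate $m$ blocks of $k$ variates from $\theta'$, and let $\bar\phi$ be the average of $\phi$ over the blocks. By Hoeffding's inequality, $|\bar\phi-\mathbb E_{\theta'}\phi|\le\eta/3$ except with probability $2e^{-m\eta^2/18}$.

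Unconditionally, the variates are urn draws by (D1). Given the past, each one copies an earlier value with probability at most $mk/n'$. The conditional mean of $\phi$ on each block is therefore within $2mk^2/n'\le\eta/3$ of $\mathbb E_{\widehat\theta}\phi$. By the Azuma–Hoeffding inequality, $|\bar\phi-\mathbb E_{\widehat\theta}\phi|\le2\eta/3$ except with probability $2e^{-m\eta^2/18}$. This proves the first claim.

For the second, take $k=1$ and $\eta=1/(2L)$. Apply the first claim to the open and closed half-lines ending at the quantiles of $\widehat P_i$ of orders $l/\lceil2L\rceil$, for $0<l<\lceil 2L\rceil$. Monotonicity and a union bound finish the proof. ∎

Fix $\delta_0\le1$ with $\mathbb P(\theta\notin\mathcal B)\le e^{-\delta_0n}$, and set
$$
\delta_1=\min\{1/(2L^3),\,\delta_0/4\},\qquad D=\lfloor\delta_1n\rfloor .
$$

**Lemma B.2.** *For every $j\ge1$,*
$$
\sum_{\tau\in\mathcal T_j}e^{K/(4L)}\mathbb E[|W|\mid\tau]\le R^j,\qquad\sum_{\tau\in\mathcal T_j}\frac{\mathbb E[W^2\mid\tau]}{q(\tau)}\le R^{2j}.
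$$
*In particular $|b_j|\le R^j$ and, before clipping, $\mathbb E(\widehat b_j-b_j)^2\le R^{2j}/N$.*

*Proof.* Fix $\tau\in\mathcal T_j$. Each urn draw either takes a fresh value from $\widehat P_i$ or copies a uniformly chosen position already added to that component of the urn. These choices are independent, and each is a copy with probability at most $K/n$. The number $Y$ of copies therefore satisfies
$$
\mathbb EL^{2Y}\le e^{L^2K^2/n}\le e^{K/(2L)} . \tag{B.1}
$$

Every position inherits its value from exactly one fresh draw. At most $Y+j-1$ positions are copied or planted, so at most $2(Y+j-1)$ positions share their fresh draw with another position. Condition on the choices and on the values at these shared positions. The remaining positions are independent draws from $\widehat\theta$, and the nodes are independent. Assumption 3.1(ii) gives
$$
\mathbb E[|W|\mid\tau,Y]\le L^{3j-2+2Y}e^{-K/L}. \tag{B.2}
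$$
By (B.1), $\mathbb E[|W|\mid\tau]\le L^{3j}e^{-K/(2L)}$.

Since $(1-\varrho)(1-\varrho/3)\ge e^{-2\varrho}$ and $1/k\ge\varrho e^{-\varrho k}$,
$$
q(\tau)\ge\varrho^je^{-2\varrho K}\prod_\nu\frac{\varrho}{6k_\nu}\ge(\varrho^3/6)^je^{-K/(4L)} . \tag{B.3}
$$
Thus $\mathbb E[|W|\mid\tau]\le R^jq(\tau)e^{-K/(4L)}$, and $\sum_\tau q(\tau)\le1$ gives the first bound. Since $W^2\le|W|$, the second sum is at most $R^j\sum_{\mathcal T_j}e^{-K/(4L)}$. By (B.3) this is at most $R^j(6/\varrho^3)^j\le R^{2j}$. ∎

Put $\Psi_*(\zeta)=\sum_{j=2}^Db_j\zeta^j$ and $r_0=\delta_1/(16LR)$.

**Lemma B.3.** *For complex $|\zeta|\le r_0$,*
$$
\big|\mathbb Ee^{n\zeta H}-e^{n(b_1\zeta+\Psi_*(\zeta))}\big|\le e^{-cn}|\zeta| .
$$
*Consequently $|\mu-b_1|\le e^{-cn}$, $|n\operatorname{Var}H-2b_2|\le e^{-cn}$, and $b_2\ge1/(4L)$.*

*Proof.* Fix $\zeta$. For an entire function $F(w)$, let $\Pi F$ be the sum of its Taylor coefficients of degrees $0,\dots,D$. Define
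$$
\Lambda(w)=n\sum_{j\ge1}\frac{\zeta^j}j\sum_{\tau\in\mathcal T_j}w^K\mathbb E[W\mid\tau].
$$
By Theorem 3.2, $\Lambda$ is the Taylor polynomial of degree $D$ of $\log\mathbb Ee^{n\zeta\mathbf H_w}$ at $w=0$. Hence
$$
\Pi e^{\Lambda}=\mathbb E\,\Pi e^{n\zeta\mathbf H_w}. \tag{B.4}
$$

On the circle $|w|=e^{1/(4L)}$, Lemma B.2 gives $|\Lambda(w)|\le2nRr_0$. For $\theta\in\mathcal B$, Assumption 3.1(i) gives $|\mathbf H_w|\le2L^2$ on that circle, so $|n\zeta\mathbf H_w|\le2nRr_0$ as well. By Cauchy's estimates, both $F=e^\Lambda$ and $F=e^{n\zeta\mathbf H_w}$ satisfy
$$
|F(1)-\Pi F|\le4L\exp\big(2nRr_0-D/(4L)\big)\le e^{-cn}.
$$
On $\mathcal B$ we also have $|H-\mathbf H_1|\le L^2e^{-D/L}$. Both quantities lie in $[0,1]$, so $|e^{n\zeta H}-e^{n\zeta\mathbf H_1}|\le e^{-cn}$ there.

For arbitrary $\theta$, we have $|\mathbf H_w|\le1$ on $|w|=1/2$. Hence $|\Pi e^{n\zeta\mathbf H_w}|\le2^{D+1}e^{nr_0}$, and the same bound holds for $|e^{n\zeta H}|$. The event $\theta\notin\mathcal B$ thus contributes at most $2^{D+1}e^{nr_0-\delta_0n}\le e^{-cn}$ to either expectation.

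Combining these estimates with (B.4) gives $|\mathbb Ee^{n\zeta H}-e^{\Lambda(1)}|\le e^{-cn}$. The difference is analytic in $\zeta$ and vanishes at zero, so the Schwarz lemma gives the stated bound. Cauchy's estimates for its first two derivatives at zero give the claims on the mean and variance. Assumption 3.1(iii) then gives $b_2\ge1/(4L)$. ∎

Let $\mathcal K$ be the convex set of real polynomials $\Psi=\sum_{j=2}^D\beta_j\zeta^j$ with $|\beta_j|\le R^j$ and $\beta_2\ge1/(4L)$. It contains $\Psi_*$ and $\widehat\Psi$. Fix $r\le r_0$ so small that $\sum_{j\ge3}j^2R^j(2r)^{j-2}\le1/(200L)$. Then $2rR\le1/2$, and
$$
\Big|\frac{\Psi''(\zeta)}{2\beta_2}-1\Big|\le0.01\qquad(\Psi\in\mathcal K,\ |\zeta|\le2r). \tag{B.5}
$$

**Lemma B.4.** *For real $\omega\ge rn$, $|\mathbb Ee^{\mathrm i\omega H}|\le e^{-cn}$.*

*Proof. Step 1: an influential input.* For $x$ of type $i$, let $g_i(x)=\sum_k\nabla_xH_k(\widehat\theta)$. By (A.2) and Assumption 3.1(ii), $|g_i|\le2L^4$ and $\int g_i\,d\widehat P_i=0$.

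For an admissible two-node shape whose slot has type $i$, let $W^0$ be the weight obtained when all draws are fresh and $n_\nu$ is replaced by $n_i$. Then $\mathbb E|W^0|\le L^4e^{-K/L}$. Sum $\mathbb EW^0$ first over the length, slot and sign of the child. This replaces the child's factor by $(n/n_i)g_i(X_t)$, where $t$ is the position to which it is attached. Summing next over $t$ and the length of the root gives
$$
\sum_\tau\mathbb E[W^0\mid\tau]=\sum_i\frac n{n_i}\int g_i^2\,d\widehat P_i .
$$

For $K\le D$ we have $\mathbb P(Y\ge1)\le K^2/n$ and $|n_i/n_\nu-1|\le K/n$. By (B.1),
$$
\mathbb E[L^{2Y};Y\ge1]\le2(\mathbb EL^{2Y}-1)\le2L^2K^2e^{K/(2L)}/n .
$$
Together with (B.2), these bounds give
$$
\big|\mathbb E[W\mid\tau]-\mathbb E[W^0\mid\tau]\big|\le CK^2e^{-K/(2L)}/n .
$$
There are at most $2K^3$ two-node shapes of total length $K$. Those with $K>D$ contribute at most $e^{-cn}$ to the sum of the $\mathbb EW^0$. Hence
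$$
\Big|2b_2-\sum_i\frac n{n_i}\int g_i^2\,d\widehat P_i\Big|\le\frac Cn .
$$
Since $2b_2\ge1/(2L)$ and $d\le L$, some input $i$ satisfies
$$
\frac n{n_i}\int g_i^2\,d\widehat P_i\ge\frac1{4L^2}. \tag{B.6}
$$
Fix this $i$, and note that $n_i\le Cn$. Let $E=\{g_i>0\}$, $s_0=\widehat P_i(E)$ and $\gamma=1/(16L^6)$. Then
$$
\int_Eg_i\,d\widehat P_i=\frac12\int|g_i|\,d\widehat P_i\ge\gamma,\qquad c\le s_0\le1-c .
$$

*Step 2: an analytic direction with positive slope.* By (D2), $P_i=SP'+(1-S)P''$. Here $P'$ and $P''$ are Dirichlet processes on $E$ and its complement, $S\sim\mathrm{Beta}(n_is_0,n_i(1-s_0))$, and the three are independent. Let $\theta'$ be $\theta$ with $S$ replaced by $s_0$. It is independent of $S$, and Lemma B.1 applies to it with $n'=cn$.

Put $\chi=\mathbf 1_E/s_0-\mathbf 1_{E^c}/(1-s_0)$ and
$$
G(s)=\sum_k\mathbb E_{\theta'}\Big[\Delta_k\prod_{t\le k:\ i(t)=i}\big(1+(s-s_0)\chi(X_t)\big)\Big].
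$$
If $\theta'\in\mathcal B$, then $G$ is analytic and bounded by $2L^2$ on the disc $|s-s_0|\le1/(2L\|\chi\|_\infty)$. The product is a likelihood ratio, so $H(\theta)=G(S)$ when $S$ lies in this disc. Also,
$$
G'(s_0)=\sum_k\mathbb E_{\theta'}\Big[\Delta_k\sum_{t\le k:\ i(t)=i}\chi(X_t)\Big].
$$
With $\widehat\theta$ in place of $\theta'$, this sum equals $\int\chi g_i\,d\widehat P_i\ge\gamma$.

For some $k_0\le C$, the terms with $k>k_0$ total at most $\gamma/8$ in absolute value throughout $\mathcal B$. The other terms form the mean of a function of $k_0$ variates bounded by $C$. By Lemma B.1, except with probability $e^{-cn}$,
$$
\theta'\in\mathcal B\qquad\text{and}\qquad G'(s_0)\ge\gamma/2 .
$$
Condition on such a $\theta'$. By Cauchy's estimates there is a deterministic $\eta\ge c$ such that the disc $|s-s_0|\le2\eta$ lies in the disc above and $\operatorname{Re}G'\ge\gamma/4$ on it. Since $G$ is real on the real axis, $\operatorname{Im}G(x+\mathrm iy)\ge\gamma y/4$ in this disc for $y\ge0$.

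*Step 3: moving the contour.* The density of $S$ is
$$
f(s)=f(s_0)\frac{s_0(1-s_0)}{s(1-s)}e^{-n_iI(s)},\qquad I(s)=s_0\log\frac{s_0}s+(1-s_0)\log\frac{1-s_0}{1-s}.
$$
We have $f(s_0)\le n$, because $f\ge f(s_0)/2$ within distance $1/n$ of $s_0$. On the disc, Pinsker's inequality and Taylor's theorem give
$$
\operatorname{Re}I(x+\mathrm iy)\ge2(x-s_0)^2-C'y^2
$$
for some $C'\le C$. Choose $y_0\in[c,\eta]$ with $C'y_0^2\le\eta^2$ and $n_iC'y_0\le\gamma rn/8$.

In $\int_{s_0-\eta}^{s_0+\eta}e^{\mathrm i\omega G(s)}f(s)\,ds$, replace the interval by the other three sides of the rectangle of height $y_0$ above it. The integrand is at most $Cne^{-n\eta^2}$ in modulus on the vertical sides, and at most $Cne^{-\gamma rny_0/8}$ on the top. Finally, $\mathbb P(|S-s_0|>\eta)\le e^{-cn}$ by Lemma B.1. ∎

**Lemma B.5.** *There is $\delta_2\ge c$ such that, with $\epsilon_n=e^{-\delta_2n}$,*
$$
\sup_{x\in\mathbb R}\big|\mathbb P(H-\mu>x)-Q_{\Psi_*}(x)\big|\le\epsilon_n .
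$$

*Proof.* Let $V=H-b_1+e^{-n}Z$, where $Z$ is an independent standard normal variable. Since $V$ is continuous, the inversion formula of Gil-Pelaez [1951] gives
$$
\mathbb P(V>x)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\Big(\mathbb Ee^{\mathrm iny(H-b_1-x)}\Big)\exp\Big(-\frac{n^2y^2}{2e^{2n}}\Big)\frac{dy}y .
$$
By Lemma B.4, the range $y>r$ contributes at most $(n+1)e^{-cn}$. On $[0,r]$, dropping the Gaussian factor costs at most $n^2e^{-2n}$. Lemma B.3 then replaces the characteristic function at a cost of $e^{-cn}$. Thus $|\mathbb P(V>x)-Q_{\Psi_*}(x)|\le e^{-cn}$ for all $x$.

By (B.5), $\operatorname{Re}\Psi_*(\mathrm iy)\le0$ for $0\le y\le r$, so $|Q_{\Psi_*}'|\le n$. Except with probability $e^{-n}$, we have $|V-(H-\mu)|\le e^{-n/2}+e^{-cn}$. The claim follows. ∎

Set $x_0=\min\{r/(6L),\sqrt{\delta_2/(4L)}\}$. For a polynomial $\Psi=\sum_{j\ge2}\beta_j\zeta^j$, write $\|\Psi\|=\sum_j|\beta_j|(2r)^{j-2}$.

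**Lemma B.6.** *There is $p_0=e^{-\delta_3n}\ge100\epsilon_n$, with $\delta_3\ge c$, such that the following hold for all $\Psi,\widetilde\Psi\in\mathcal K$ and $p\in[p_0/2,\,0.3]$.*

* *(a) $-Q_\Psi'\ge\sqrt{\epsilon_n}$ on $[0,x_0]$.*
* *(b) The solution $x_\Psi(p)\in(0,x_0)$ exists and is unique, and $c\,\ell_{1-p}\le x_\Psi(p)\le C\ell_{1-p}$.*
* *(c) $|x_{\widetilde\Psi}(p)-x_\Psi(p)|\le C\ell_{1-p}\|\widetilde\Psi-\Psi\|$.*

*Proof.* We have
$$
Q_\Psi(x)=\frac1{2\pi\mathrm i}\int e^{n(\Psi(\zeta)-\zeta x)}\frac{d\zeta}\zeta \tag{B.7}
$$
along any path from $-\mathrm ir$ to $\mathrm ir$ in the right half-plane that avoids zero. Put $\sigma^2=2\beta_2/n$, so that $c\le\sigma\sqrt n\le C$.

For $0\le x\le x_0$, (B.5) gives a unique $\zeta_x\in[0,r/2]$ with $\Psi'(\zeta_x)=x$. It satisfies $x/(2.02\beta_2)\le\zeta_x\le x/(1.98\beta_2)$. The function $J(x)=\zeta_xx-\Psi(\zeta_x)$ has $J'(x)=\zeta_x$, and hence
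$$
\frac{x^2}{2.02\,\sigma^2}\le nJ(x)\le\frac{x^2}{1.98\,\sigma^2}. \tag{B.8}
$$
Also $J(x)=\int_0^{\zeta_x}u\Psi''(u)\,du\le0.26\,\beta_2r^2$.

Use the polygonal path through $-\mathrm ir$, $\zeta_x-\mathrm ir$, $\zeta_x+\mathrm ir$ and $\mathrm ir$. On its vertical part $\zeta=\zeta_x+\mathrm iy$, Taylor's theorem gives
$$
\Psi(\zeta)-\zeta x=-J(x)-\beta_2y^2(1+\vartheta(y)),\qquad|\vartheta(y)|\le0.01 . \tag{B.9}
$$
On its horizontal parts $\zeta=u\pm\mathrm ir$, we have $\Psi(u)-ux\le0$, and so
$$
\operatorname{Re}\big(\Psi(\zeta)-\zeta x\big)\le-0.99\,\beta_2r^2\le-J(x)-\beta_2r^2/2 . \tag{B.10}
$$

(a) Differentiating (B.7) in $x$ removes the pole. Use (B.9), (B.10) and the inequality $|e^{-t(1+\vartheta)}-e^{-t}|\le e^{-0.99t}-e^{-t}$ for $t\ge0$. This gives
$$
0.99\,\frac{e^{-nJ(x)}}{\sqrt{2\pi}\,\sigma}\le-Q_\Psi'(x)\le1.01\,\frac{e^{-nJ(x)}}{\sqrt{2\pi}\,\sigma}. \tag{B.11}
$$
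Since $J(x)\le2Lx_0^2\le\delta_2/2$, part (a) follows.

(b) At $x=x_0$ the path stays at distance at least $c$ from zero, so $|Q_\Psi(x_0)|\le Ce^{-nJ(x_0)}\le e^{-cn}$. Integrate (B.11) from $x$ to $x_0$ and use (B.8). With $\bar\Phi$ the standard normal tail,
$$
0.98\,\bar\Phi(1.01x/\sigma)-e^{-cn}\le Q_\Psi(x)\le1.03\,\bar\Phi(0.99x/\sigma)+e^{-cn}.
$$
Choose $\delta_3$ so that $p_0$ is at least 100 times each of these exponentially small terms and $\epsilon_n$. Then $Q_\Psi(0)>p>Q_\Psi(x_0)$, and by (a) there is exactly one solution $x$. It satisfies
$$
\bar\Phi(1.01x/\sigma)\le1.05p\le0.315,\qquad\bar\Phi(0.99x/\sigma)\ge0.9p .
$$
So $x/\sigma$ lies between two absolute positive multiples of $\sqrt{\log(1/p)}$, which proves (b).

(c) Let $\Psi_t=\Psi+t(\widetilde\Psi-\Psi)\in\mathcal K$ for $0\le t\le1$. Differentiating (B.7) in $t$ multiplies the integrand by $n(\widetilde\Psi-\Psi)(\zeta)$, and
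$$
|(\widetilde\Psi-\Psi)(\zeta)/\zeta|\le|\zeta|\,\|\widetilde\Psi-\Psi\|\qquad(|\zeta|\le2r).
$$
On the vertical part, $|\zeta|\le3Lx+|y|$. Applying (B.9)–(B.11) to $\Psi_t$ gives
$$
|\partial_tQ_{\Psi_t}(x)|\le C\,(x+n^{-1/2})\,\|\widetilde\Psi-\Psi\|\,|Q'_{\Psi_t}(x)| .
$$
The implicit function theorem and (b) yield $|\partial_tx_{\Psi_t}(p)|\le C\ell_{1-p}\|\widetilde\Psi-\Psi\|$. Integrating over $t$ proves (c). ∎

**Completion of the proof.** Let $p=1-\alpha\in[p_0,1/4]$. By Lemma B.5,
$$
x_{\Psi_*}(p+2\epsilon_n)\le\pi^v_\alpha\le x_{\Psi_*}(p-2\epsilon_n).
$$
Lemma B.6(a) gives $|\pi^v_\alpha-x_{\Psi_*}(p)|\le4\sqrt{\epsilon_n}$. Parts (b) and (c) then give $c\,\ell_\alpha\le\pi^v_\alpha\le C\ell_\alpha$ and
$$
\mathcal E:=\sup_{p_0\le1-\alpha\le1/4}\Big|\frac{\widehat\pi^v_\alpha}{\pi^v_\alpha}-1\Big|\le C\|\widehat\Psi-\Psi_*\|+e^{-cn}.
$$
Clipping does not increase the error of any coefficient. By Lemma B.2 and Minkowski's inequality,
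$$
\big(\mathbb E\|\widehat\Psi-\Psi_*\|^2\big)^{1/2}\le\frac1{\sqrt N}\sum_{j\ge2}R^j(2r)^{j-2}\le\frac{2R^2}{\sqrt N}.
$$

Now restrict to $p\ge\sqrt{p_0}$. We have $\pi^c_\alpha=p^{-1}\int_0^p\pi^v_{1-u}\,du$, and the integrand lies in $[0,1]$. Hence
$$
\pi^v_\alpha\le\pi^c_\alpha\le\frac Cp\int_0^p\ell_{1-u}\,du+\sqrt{p_0}\le C\ell_\alpha,
\qquad
|\widehat\pi^c_\alpha-\pi^c_\alpha|\le\mathcal E\,\pi^c_\alpha+\sqrt{p_0}.
$$
Dividing by $\pi^c_\alpha\ge c/\sqrt n$ completes the error bound. The cost was computed in Section 2.2. ∎

## C. Proof of Theorem 4.1

Put $\ell=\ell_{\alpha_n}$. Since $\ell\to0$, eventually $\alpha_n\in\mathcal A$, and $N/B\to0$. By Theorem 3.3, $\sqrt B$ times the largest absolute error of the premiums over $[3/4,\alpha_n]$ has $L^2$ norm at most
$$
C\ell\sqrt B\Big(\frac C{\sqrt{\ell B}}+e^{-cn}\Big)\le C^2\sqrt\ell+C\ell e^{-cn/2}\to0 .
$$

By (D1), the $B-2N$ ordinary responses are i.i.d. with mean $\mu$. We check that their variance stays away from zero. By (A.2), $g_i$ is a sum of at most $L$ centered conditional expectations of $h$, so $\int g_i^2\,d\widehat P_i\le L^2\operatorname{Var}_{\widehat\theta}h$. Then (B.6) gives $\operatorname{Var}_{\widehat\theta}h\ge1/(4L^4)$. The urn law of the inputs is within total variation distance $L^2/n$ of their law under $\widehat\theta$, so the variance under the urn is also bounded below.

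The responses are bounded. The Berry–Esseen theorem and consistency of the sample variance therefore give $\sqrt B(\bar h-\mu)/\widehat\sigma\Rightarrow\mathcal N(0,1)$. Uniformly in $\alpha$, both $\sqrt B(\widehat v_\alpha-v_\alpha)/\widehat\sigma$ and $\sqrt B(\widehat c_\alpha-c_\alpha)/\widehat\sigma$ differ from this variable by $o_{\mathbb P}(1)$. ∎

## D. Proof of Theorem 4.2

**(a)** Let the data consist of $n/2$ zeros and $n/2$ ones, with zero prior measure. At input $x$, let the response be Bernoulli with mean $\frac12+\lambda(x-\frac12)$. Then
$$
H=\tfrac12+\lambda\big(S-\tfrac12\big),\qquad S\sim\mathrm{Beta}(n/2,n/2).
$$
Each premium is positive and proportional to $\lambda$. Put $\eta=1/(2\sqrt B)$, and compare $\lambda=1/2$ with $\lambda=(1+\eta)/2$. Both models have $n\operatorname{Var}H\ge1/32$ and satisfy Assumption 3.1.

At either input, the two success probabilities differ by $\eta/4$ and lie in $[1/8,7/8]$. The Kullback–Leibler divergence of one replication is thus at most $\eta^2$. By the chain rule, that of the whole stopped record is at most $B\eta^2=1/4$. By Pinsker's inequality, the two laws of the record are within total variation distance $1/2$.

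The two premiums have ratio $1+\eta$, so no estimate is within relative error $\eta/3$ of both. In one of the models, the relative error therefore exceeds $\eta/3$ with probability at least $1/4$. Its root mean square is at least $\eta/6=1/(12\sqrt B)$.

**(b)** Take $n$ distinct observations and zero prior measure. In model $0$, the response is deterministic, equal to $1/8$ on half of the observations and to $0$ on the others. Model $l$, for $1\le l\le n$, changes the response at the $l$th observation to $1$. In every one of these models,
$$
n\operatorname{Var}H\ge\frac{n-2}{256(n+1)}\ge\frac1{512},
$$
so Assumption 3.1 holds.

In model $0$ we have $H\le1/8$ and $\mu=1/16$, so both premiums are at most $1/16$. In model $l$, the posterior weight of observation $l$ is $\mathrm{Beta}(1,n-1)$. It exceeds $1/2$ with probability $2^{-(n-1)}>1-\alpha$. Hence $c_\alpha\ge v_\alpha\ge1/2$. Since $\mu\le1/16+1/n\le1/8$, both premiums are at least $3/8$.

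The estimate must therefore be at most $3/32$ with probability at least $2/3$ in model $0$, and at least $3/16$ with probability at least $2/3$ in model $l$. The procedure behaves identically in the two models until it runs the simulator at observation $l$. In model $0$ it must do so with probability at least $1/3$. Summing over $l$ gives at least $n/3$ expected replications. ∎
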